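# The Optimality of Pace Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Wang and Witten (1999), that pace regression stays optimal in the limit when the distribution of effects is replaced by any strongly consistent estimate. Up to a constant, the risk of a model is its squared distance from one vector of conditional means. The optimal procedures are therefore nearest-point rules, and a single growth bound controls the cost of estimating that vector. The theorem is false as printed. We prove it with three amendments, and show by example that each is necessary.

**Keywords:** Linear regression; pace regression; empirical Bayes; mixing distribution; asymptotic optimality

## 1 Introduction

A linear model fitted by ordinary least squares (OLS) can be split into $k$ orthogonal components. Pace regression estimates the distribution $G$ of their true squared sizes $A^*$, and then uses it to keep, discard or resize each component.

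Wang and Witten (1999), cited below as WW, define six such procedures. Their Theorems 5.1–6.5 assert optimality properties when $G$ is known. Their main result, Theorem 7.1, asserts that these properties hold almost surely as $k\to\infty$ when $G$ is replaced by estimates $G_k$ with $G_k\to_w G$ a.s.

That statement cannot be proved verbatim. It needs three amendments.

1. PACE$_5$ maximizes a function that is not its expected contribution, and it can lose to ridge regression. The optimal procedure, called PACE$_5^*$ here, has a closed form. PACE$_6$ comes within $2/e$ of it on average, though not at every observation.
2. PACE$_3$ is optimal among threshold rules, but not among all selection rules.
3. Optimality in each dimension holds for every $G$. Optimality of the risk averaged over all $k$ dimensions holds for every consistent sequence $G_k$ exactly when $EA^*<\infty$. This covers the finitely supported distributions of WW (32).

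We place no further condition on $G_k$. It needs no moment bound or rate of convergence, and it may be computed from the data being adjusted. None of the results of WW is assumed.

Section 2 reviews earlier arguments, and Section 3 derives the risk identity. Sections 4 and 5 treat known and estimated $G$. Section 6 gives the counterexamples, and Section 7 discusses the proof. Appendix A proves the claims about the unamended PACE$_5$ under the criterion that WW actually use for it.

## 2 Issues in proving optimality

### 2.1 The original argument

WW develop a calculus of contribution functions and treat the procedures separately, omitting two of the proofs. For Theorem 7.1 they obtain pointwise convergence of the objective functions, and infer convergence of the optimal values and their locations. Pointwise convergence does not justify this inference. Nor does it control a sum over a growing number of dimensions.

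The method is developed further by Wang (2000) and Wang and Witten (2002). Our corrections concern the working paper, and have not been checked against the full text of those works.

### 2.2 Empirical Bayes arguments

Substituting an estimated prior into a Bayes rule, and passing to the limit by domination, goes back to Robbins (1964). Jiang and Zhang (2009) obtain rates for normal means through a much longer analysis, which is specific to maximum likelihood estimates of the prior. Zhong et al. (2020, Appendix B.2) study posterior means under weakly convergent priors.

The closest predecessor of our growth bound is in Chen (2023, proof of Lemma 1). For unit noise and a centered prior with variance at most $V$, he shows that $(E[\theta\mid x]-x)^2\le x^2+V$. The underlying application of Jensen's inequality comes from Jiang and Zhang (2009) and Jiang (2020).

### 2.3 Remarks

Weak convergence does not bound variances. However, the prior implicit in pace regression is symmetric. This lets us replace Chen's $V$ by a weakly continuous quantity, so that consistency alone supplies the domination we need.

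## 3 Orthogonal decomposition of the risk

### 3.1 The model

As in WW, the $A_j^*$ are sampled independently from $G$. In units of the noise standard deviation $\sigma$, each OLS coordinate is the true coordinate plus an independent $N(0,1)$ error.

Orient the $j$th axis so that the OLS coordinate is $x_j=\sqrt{\widehat A_j}\ge0$. Let $\theta_j=\pm\sqrt{A_j^*}$ be the true coordinate on this axis. Write $\phi$ and $\Phi$ for the standard normal pdf and CDF, and $\mu$ for the law of $\sqrt{A^*}$ multiplied by a fair random sign. Given $A_j^*=b^2>0$, the outcomes $(\theta_j,x_j)=(\pm b,x)$ have densities $\phi(x\mp b)$. Hence the pairs $(\theta_j,x_j)$ are independent, with common law

$$2\phi(x-\theta)\,\mu(d\theta)\,dx,\qquad x>0. \tag{1}$$

An estimator in the class $\mathfrak M_k$ of WW is a vector $\mathbf a\in[0,\infty)^k$ computed from $x_1,\dots,x_k$, with $a_j=\sqrt{\widetilde A_j}$. Its loss is $\sum_j(a_j-\theta_j)^2$. Its *risk* $R(\mathbf a)$ is the expected loss given $x_1,\dots,x_k$, and its *expected risk* is $ER(\mathbf a)$.

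### 3.2 Risk as a distance

By (1), expectation given $x$ is

$$E_xg=\frac1{p(x)}\int g(\theta)\phi(x-\theta)\,\mu(d\theta),\qquad p(x)=\int\phi(x-\theta)\,\mu(d\theta).$$

Put $m(x)=E_x\theta$ and $\mathbf m=(m(x_1),\dots,m(x_k))$. Independence gives

$$R(\mathbf a)=\|\mathbf a-\mathbf m\|^2+\sum_{j=1}^k\operatorname{Var}_{x_j}\theta. \tag{2}$$

Given $x$ and $|\theta|$, the sign of $\theta$ has mean $\tanh(x|\theta|)$, because $\phi(x-b)/\phi(x+b)=e^{2xb}$. Define

$$u(s,x)=E_x[\theta\tanh(s\theta)]\quad(s\ge0),\qquad \bar m(x)=u(\infty,x)=E_x|\theta|.$$

Then $m(x)=u(x,x)$, and $0\le u(s,x)\le\bar m(x)$.

### 3.3 Contributions

The *contribution* of an output $a$ is the loss it saves over the output $0$, namely $2a\theta-a^2$. The expected contribution $h/f$ of an OLS coordinate, and its cumulative version $H$, are therefore

$$\frac{h(x^2)}{f(x^2)}=2x\,m(x)-x^2,\qquad H(t^2)=E[\,2x\theta-x^2;\ x\le t\,]. \tag{3}$$

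Let $\mathbf a^t$ be the threshold rule $a_j=x_j1\{x_j>t\}$, for $t\in[0,\infty]$. Since $E(x-\theta)^2=1$, its expected risk per dimension is

$$r(t)=E[\theta^2;\ x\le t]+E[(x-\theta)^2;\ x>t]=1+H(t^2). \tag{4}$$

This is finite for finite $t$, since $|\theta|\le x+|x-\theta|$. As $x$ has a density, $r$ is continuous on $[0,\infty]$, where we allow $r(\infty)=\infty$. So $r$ attains its minimum, either at an endpoint or where $h(t^2)=H'(t^2)=0$. WW count both endpoints as zeros of $h$.

## 4 Modeling with known $G$

In this notation the procedures are as follows, with $t^{*2}$ a minimizer of $H$. Ties in selection go to the smaller model.

| Procedure | Output |
|---|---|
| PACE$_1$ | $(x_1,\dots,x_i,0,\dots,0)$, where $i$ maximizes $\sum_{j\le i}(x_j^2-t^{*2})$ |
| PACE$_2$ | $(x_1,\dots,x_i,0,\dots,0)$, where $i$ maximizes $\sum_{j\le i}h(x_j^2)/f(x_j^2)$ |
| PACE$_3$ | $\mathbf a^{t^*}$ |
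| PACE$_4$ | $a_j=x_j$ if $h(x_j^2)>0$, and $a_j=0$ otherwise |
| PACE$_5^*$ | $a_j=m(x_j)$ |
| PACE$_6$ | $a_j=\bar m(x_j)$, which is WW (43) |

The printed PACE$_5$, defined by WW (39), maximizes over $a\ge0$ the function

$$Q(a,x)=2a\,u(a,x)-a^2. \tag{5}$$

The actual expected contribution is $2a\,u(x,x)-a^2$. The chance that a sign is correct depends on the observation $x$, and does not change with the output $a$. Making this one substitution gives PACE$_5^*$.

The next theorem covers WW Theorems 5.1–6.5.

**Theorem 4.1** *For every $G$:*

1. *PACE$_2$, PACE$_4$ and PACE$_5^*$ minimize $R$ over the nested vectors, over $\prod_j\{0,x_j\}$, and over $[0,\infty)^k$, respectively.*
2. *A threshold $t$ minimizes the expected risk if and only if $t^2$ minimizes $H$. Thus PACE$_3$ is an optimal threshold rule.*
3. *In dimension $j$, the risk of PACE$_6$ exceeds the minimum by $w(x_j)$, where $w=(\bar m-m)^2$ and $Ew(x_j)<2/e$.*

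**Proof.** By (2) and (3), replacing $a_j=0$ by $a_j=x_j$ lowers $R$ by exactly $h(x_j^2)/f(x_j^2)$. Also, $R$ is smallest at $\mathbf m$, whose entries are nonnegative. This proves part 1. Part 2 is (4).

For part 3, Jensen's inequality and $0\le1-\tanh(x|\theta|)\le1$ give

$$w(x)\le E_x\big[\theta^2(1-\tanh(x|\theta|))\big]=2E_x[\theta^2;\ \theta<0].$$

Given $|\theta|=b>0$, the event $\theta<0$ has probability $\Phi(-b)$, and $2b^2\Phi(-b)<b^2e^{-b^2/2}\le2/e$. □

**Corollary 4.1.1** *In risk, PACE$_5^*$ is no worse than PACE$_4$, which is no worse than PACE$_2$ or PACE$_3$. PACE$_2$ is no worse than any rule in $\mathfrak M_k$ that selects from the same nested sequence, including PACE$_1$, OLS, AIC, BIC, RIC and CIC. In orthogonal regression, PACE$_5^*$ is no worse than ridge regression, the nn-garrote or the lasso.*

*If the $x_j$ are sorted in decreasing order, PACE$_1$ equals PACE$_3$. If the order is fixed in advance, PACE$_1$ with any fixed threshold has expected risk at least $k\min r$.*

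**Proof.** In the first paragraph, each competitor takes its values in the relevant set of Theorem 4.1(1). The sorted case follows from the table. For a fixed order, increasing $x_j$ raises exactly those partial sums that retain dimension $j$. So, given the other coordinates, PACE$_1$ applies some threshold to $x_j$. By independence, its expected risk in that dimension is at least $\min r$. □

## 5 Modeling with estimated $G$

We first bound the outputs.

**Lemma 5.1** *Define $c\ge0$ by $e^{-c^2/2}=\int e^{-\theta^2/2}\mu(d\theta)$. Then $\bar m(x)\le2x+c$ for all $x\ge0$.*

**Proof.** By symmetry,
$$p(x)=\phi(x)\int\cosh(x\theta)e^{-\theta^2/2}\mu(d\theta)\ge\phi(x)e^{-c^2/2}.$$
Jensen's inequality now gives

$$\exp\big(\tfrac12E_x(\theta-x)^2\big)\le E_xe^{(\theta-x)^2/2}=\frac{\phi(0)}{p(x)}\le e^{(x^2+c^2)/2}.$$

Hence $E_x|\theta|\le x+\sqrt{x^2+c^2}\le2x+c$. □

We use two textbook facts about weakly convergent laws $\nu_k\to_w\nu$ on a separable metric space.

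- The integrals $\int g\,d\nu_k$ converge uniformly over any family of functions with a common bound and a common Lipschitz constant (Dudley, 2002, Theorem 11.3.3).
- For continuous $g\ge0$, truncation gives $\int g\,d\nu\le\liminf\int g\,d\nu_k$.

Write $\mu_k,u_k,m_k,\bar m_k,c_k,r_k$ for the quantities computed from $G_k$. Let $t_k$ be any minimizer of $r_k$, the threshold then used by PACE$_1$ and PACE$_3$. The following is the amended WW Theorem 7.1.

**Theorem 5.2** *Let $G_k$ be computed from $x_1,\dots,x_k$, and suppose that $G_k\to_wG$ a.s. Then, almost surely:*

1. *$r(t_k)\to\min r$ and $\min r_k\to\min r$.*
2. *There are functions $e_k\ge0$, tending to zero uniformly on bounded intervals, with the following property. For each of PACE$_2$, PACE$_4$, PACE$_5^*$ and PACE$_6$, the outputs $\hat{\mathbf a}$ from $G_k$ and $\mathbf a$ from $G$ satisfy*
$$R(\hat{\mathbf a})-R(\mathbf a)\le\sum_{j=1}^ke_k(x_j). \tag{6}$$
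*For the last three procedures this holds in each dimension separately.*
3. *If $EA^*<\infty$, the right side of (6) is $o(k)$, and $R(\mathbf a^t)/k\to r(t)$ uniformly in $t\in[0,\infty]$.*

**Proof.** Fix an outcome on which $G_k\to_wG$. Then $\mu_k\to_w\mu$ and $c_k\to c$.

*Part 1.* With $Z\sim N(0,1)$, we have $r(t)=\int\rho(t,\theta)\,\mu(d\theta)$, where

$$\rho(t,\theta)=\theta^2P(|\theta+Z|\le t)+E[Z^2;\ |\theta+Z|>t].$$

This function is nonnegative and continuous on $[0,\infty]\times\mathbb R$, and it is at most $E(t+|Z|)^2$. Take a subsequence along which $t_k\to t'$, so that $\delta_{t_k}\otimes\mu_k\to_w\delta_{t'}\otimes\mu$. For every finite $t$,

$$r(t')\le\liminf r_k(t_k)\le\limsup r_k(t_k)\le\lim r_k(t)=r(t).$$

Since $r$ is continuous, $t'$ minimizes $r$, and both limits in part 1 hold along the subsequence. Compactness of $[0,\infty]$ extends them to the whole sequence.

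*Part 2.* Put

$$B(x)=4x+2\sup_kc_k,\qquad d_k(x)=\sup_{0\le s\le\infty}|u_k(s,x)-u(s,x)|,\qquad e_k=2Bd_k.$$

By Lemma 5.1, $u$ and $u_k$ lie in $[0,B/2]$. Hence $e_k\le B^2$, and every output in dimension $j$ lies in $[0,B(x_j)]$.

The functions $\theta\tanh(s\theta)$, including $|\theta|$ at $s=\infty$, vanish at $0$ and are 2-Lipschitz. So, for $x\in[0,T]$, the functions of $\theta$ given by $\phi(x-\theta)$ and $\theta\tanh(s\theta)\phi(x-\theta)$ have a common bound and a common Lipschitz constant. Their integrals converge uniformly, and $p$ is bounded away from zero on $[0,T]$. Thus $e_k\to0$ uniformly on $[0,T]$.

Apply Theorem 4.1(1) with $G_k$ in place of $G$. For PACE$_2$, PACE$_4$ and PACE$_5^*$, it says that $\hat{\mathbf a}$ is at least as close as $\mathbf a$ to $\mathbf m_k=(m_k(x_j))_{j\le k}$. By (2),

$$R(\hat{\mathbf a})-R(\mathbf a)=\underbrace{\|\hat{\mathbf a}-\mathbf m_k\|^2-\|\mathbf a-\mathbf m_k\|^2}_{\le\,0}+2\langle\hat{\mathbf a}-\mathbf a,\ \mathbf m_k-\mathbf m\rangle\le\sum_je_k(x_j). \tag{7}$$

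For PACE$_4$ and PACE$_5^*$ the same calculation applies to each coordinate. For PACE$_6$,

$$(\bar m_k-m)^2-(\bar m-m)^2=(\bar m_k-\bar m)(\bar m_k+\bar m-2m)\le e_k.$$

*Part 3.* Now $Ex^2=1+EA^*<\infty$. For every sufficiently large integer $T$, we have $e_k(x)\le B(x)^2\le25x^2$ for all $x>T$ and all $k$. Uniform convergence on $[0,T]$ and the strong law of large numbers give

$$\limsup_k\frac1k\sum_{j=1}^ke_k(x_j)\le25\,E[x^2;\ x>T].$$

The right side tends to zero as $T\to\infty$. Finally,

$$\frac{R(\mathbf a^t)}k=\frac1k\sum_{j:\,x_j\le t}E_{x_j}\theta^2+\frac1k\sum_{j:\,x_j>t}E_{x_j}(x_j-\theta)^2.$$

By the strong law, these two averages converge to the two expectations in (4) at all rational $t$ and at $t=\infty$. They are monotone in $t$, and their limits are finite and continuous on $[0,\infty]$. The convergence is therefore uniform. □

**Corollary 5.2.1** *Suppose that $EA^*<\infty$ and that the procedures use $G_k$. Then, almost surely:*

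1. *The risk comparisons in Theorem 4.1(1) and Corollary 4.1.1 hold up to $o(k)$.*
2. *The excess risk of PACE$_6$ per dimension has upper limit less than $2/e$.*
3. *The risk of PACE$_3$ per dimension tends to $\min r$.*
4. *For sorted dimensions, the risks of PACE$_1$ and PACE$_2$ per dimension also tend to $\min r$. If $t^*$ is unique, both of their thresholds converge to it.*

**Proof.** Combine Theorems 4.1 and 5.2, using the strong law for $w(x_j)$ in the second claim. For the fourth, the nested vectors are exactly the $\mathbf a^t$. So PACE$_2$ outputs some $\mathbf a^{s_k}$ with $R(\mathbf a^{s_k})=\min_tR(\mathbf a^t)+o(k)$. Uniform convergence gives $r(s_k)\to\min r$, and hence every limit point of $s_k$ minimizes $r$. □

## 6 Examples

These examples show that the amendments are necessary. In the first two we take $G_k=G$, so the failures persist as $k\to\infty$.

**Example 1** *The printed PACE$_5$ is not optimal.* Let $A^*=b^2=1/2$ with probability one. For $a>0$,

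$$Q(a,x)=2ab\tanh(ab)-a^2<0.$$

So PACE$_5$ always returns the null model, with loss $1/2$ per dimension. The ridge rule $a_j=x_j/3$ has expected risk $\frac49\cdot\frac12+\frac19=\frac13$ per dimension. This contradicts WW Theorem 6.4.

Moreover, PACE$_6$ has smaller risk than PACE$_5$ in dimension $j$ whenever $\tanh(bx_j)>1/2$. This contradicts the left inequality of WW Theorem 6.5.

**Example 2** *Limits of thresholding and of PACE$_6$.* Let $A^*=1$ with probability one, so that $m(x)=\tanh x$. Let $x_0$ be the positive root of $x=2\tanh x$. Keeping a dimension is strictly best for $0<x<x_0$, and discarding it is strictly best for $x>x_0$. Every threshold rule therefore has larger expected risk than PACE$_4$, contrary to WW Theorem 6.2.

Also, $w(x)=(1-\tanh x)^2\to1>2/e$ as $x\to0$. So the expectation in Theorem 4.1(3) cannot be removed.

**Example 3** *The finite mean is necessary.* Take any $G$ with $EA^*=\infty$. Jensen's inequality gives $E(x-m(x))^2\le1$, so $Em(x)^2=\infty$. Thus $b_k=\|\mathbf m\|/(4\sqrt k)\to\infty$ a.s.

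Let $G_k$ be the image of $G$ under $A\mapsto\min(A,b_k^2)$. Then $G_k\to_wG$ a.s., and $m_k\le\bar m_k\le b_k$. The outputs of PACE$_4$, PACE$_5$, PACE$_5^*$ and PACE$_6$ all lie in $[0,2b_k]^k$, and so

$$\|\hat{\mathbf a}-\mathbf m\|^2/k\ge(4b_k-2b_k)^2\to\infty.$$

For OLS the same quantity has a limit of at most $1$.

## 7 Discussion

### 7.1 What has been simplified

Identities (2) and (4) replace the noncentral $\chi^2$ calculations and the separate optimality arguments. Inequality (7) handles nested selection, free selection and unrestricted estimation together, without requiring an optimizer to be unique or to converge. Lemma 5.1 controls the tails on each sample path. Reusing the data therefore calls for no sample splitting, regularization or entropy bound.

### 7.2 Scope

The noise variance is known here, as it is in WW Theorem 7.1. We also retain the independence assumption of WW (13), which holds when the orthogonal basis is chosen independently of the noise. The order of the axes may depend on the $x_j$. As in WW, the comparisons extend to cross-validation and the bootstrap only through their large-sample identification with threshold criteria.

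## 8 Conclusions

Pace regression is optimal because it chooses the permitted model nearest to a vector of conditional means. Weak convergence of $G_k$ makes the estimates of these means accurate on bounded intervals, and symmetry makes them grow at most linearly elsewhere. These facts give the amended theorem for every strongly consistent estimator of the mixing distribution.

## A The printed PACE$_5$

In proving their Theorems 6.4 and 6.5, WW measure an output by the function $Q$ of (5). Under that criterion both statements are true, and so are their asymptotic versions.

Fix $x$ and drop it from the notation. The function $Q$ is continuous, vanishes at $0$, and is negative beyond $2\bar m$. So it has a maximizer $a_5$, and every maximizer lies in $[0,2\bar m]$. Let $\hat a_5$ maximize the corresponding function $Q_k$.

**Theorem A.1** *For every $G$,*

$$0\le Q(a_5)-Q(\bar m)<2/e,\qquad(\bar m-m)^2-(a_5-m)^2<2/e. \tag{8}$$

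*In the setting of Theorem 5.2, $Q(\hat a_5)\ge\max Q-2e_k$. Each inequality in (8) also holds to within $2e_k$ when the outputs $a_5,\bar m$ are replaced by $\hat a_5,\bar m_k$.*

The last inequality in (8) shows that the upper bound of WW Theorem 6.5 holds for the true risk as well.

**Proof.** For all $a\ge0$, we have $Q(a)\le2a\bar m-a^2\le\bar m^2$. With $v=\bar m|\theta|$,

$$\bar m^2-Q(\bar m)=E_x\frac{4v}{1+e^{2v}}<\frac2e,$$

because $4ve^{-2v}\le2/e$. This gives the first two inequalities.

Put $b=u(a_5)$. If $b>a_5$, monotonicity of $u$ would give $Q(b)\ge b^2>2a_5b-a_5^2=Q(a_5)$, which is impossible. So $b\le a_5$, and therefore $a_5^2\ge Q(a_5)>\bar m^2-2/e$. Since $0\le m\le\bar m$, the last difference in (8) is nonpositive if $a_5\ge\bar m$. Otherwise it is at most $\bar m^2-a_5^2<2/e$.

Now apply (8) to $G_k$. All the outputs lie in $[0,B]$, where $|Q_k-Q|\le e_k$. This gives the assertions about $Q$. By the identity in (7), replacing $m_k$ by $m$ changes a difference of two squared distances by at most $e_k$, which gives the remaining assertion. □
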